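\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\spa}{\mathsf{SPA}}
\newcommand{\pp}{\mathsf{PP}}
\newcommand{\myerson}{\mathsf{Myerson}}

\title{Short Proofs for Robust Mechanism Design\\ with Anonymous Information}
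\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Wang study a seller who faces independent bidders and knows only the distribution of one order statistic of their values. We give shorter proofs of their main results. Given the $k$-th highest value, the consistent i.i.d.\ distribution is the worst case for every mechanism whose total payment is a sum of nondecreasing functions of the top $k$ order statistics. For $k\ge2$, the second-price auction with the monopoly reserve is therefore robustly optimal if that distribution is regular above its reserve. Our proof replaces a constrained optimization argument by the unimodality of one likelihood ratio. Given the lowest value, Myerson's auction with uniform tie-breaking is robustly optimal whenever it is optimal for the consistent i.i.d.\ distribution. Here a single polynomial identity replaces the original case analysis. Given the second-highest value, and with no regularity assumption, the supremum of the worst-case revenue of second-price auctions over all reserves is at least $2-\sqrt2$ times the optimum. We derive this from a termwise comparison of binomial probabilities.
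\end{abstract}

\section{Introduction}

The optimal auction of \citet{myerson1981} is tailored to the value distribution of each bidder. Records of past sales often reveal much less, such as a list of clearing prices with no names attached. \citet{tangwang2026} model this situation by giving the seller the distribution $\G$ of the $k$-th highest of $n$ independent values. The seller then maximizes expected revenue against the worst product distribution consistent with $\G$.

\paragraph{A Common Worst Case.}
Exactly one consistent distribution is i.i.d. The central finding of Tang and Wang is that this distribution is the worst case for several standard auctions. Whenever such an auction is also optimal for the i.i.d.\ distribution, the two form a saddle point.

\paragraph{Three Inequalities.}
Beyond Myerson's theory, their analysis rests on three inequalities: a comparison of order statistics, a comparison involving two thresholds, and a scalar bound. We give a short argument in place of each and derive the auction results from them. The results are due to Tang and Wang, and our contribution is the proofs. From auction theory we cite only the classical facts in Section~\ref{sec:mechanisms}, on which the original proofs also rely. All the inequalities are proved in full.

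\subsection{Main Results}

Throughout, values are independent and nonnegative.

\begin{theorem}[Informal]
Given the distribution of the highest value, posted prices approach the optimal worst-case revenue. A monopoly price attains it, if one exists.
\end{theorem}

The original proof is already immediate, and we recall it in Section~\ref{sec:first}.

\begin{theorem}[Informal]
Given the distribution of the lowest value, Myerson's auction for the consistent i.i.d.\ distribution, with uniform tie-breaking, is robustly optimal whenever it is optimal for that distribution.
\end{theorem}

The original proof takes this last premise as standard; Section~\ref{sec:last-discussion} shows that it can fail for heavy tails. That proof averages two bidders at a time while keeping track of a random priority order. This leads to three cases, with coefficients that depend on the number of tied bidders. We draw the priorities independently from $[0,1]$ and fix the winner's priority first. The relevant probability then has a closed form, and the averaging step is read off from one identity.

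\begin{theorem}[Informal]
Given the distribution of the $k$-th highest value, the consistent i.i.d.\ distribution is the worst case for every mechanism whose total payment is a sum of nondecreasing functions of the top $k$ order statistics. If $k\ge2$ and this distribution is regular above its reserve, the second-price auction with that reserve is robustly optimal.
\end{theorem}

The underlying comparison, Lemma~5.1 of Tang and Wang, is originally proved by moving pairs of Bernoulli parameters along a nonlinear constraint. That argument has three cases, a separate treatment of the boundary, and several extremal choices. We do not move the parameters. The likelihood ratio of a Bernoulli sum to a binomial is unimodal, whereas a counterexample would force it to be high, then low, then high.

\begin{theorem}[Informal]
Given any distribution of the second-highest value, the supremum over reserves of the worst-case revenue of the second-price auction is at least a $2-\sqrt2$ fraction of the optimal worst-case revenue.
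\end{theorem}

The original proof expands a polynomial of degree $3n-2$ and follows the signs of its coefficients. We use the inequality $2\binom n{j+1}\le n\binom nj$ for $j\ge1$, after which the constant comes down to $2\sqrt2\le3$.

\subsection{Literature Review}

\paragraph{Auctions with order-statistic information.}
The only earlier proofs of these results that we know are those of \citet{tangwang2026}. We keep their worst-case instances and their formula for revenue as an integral over bid thresholds. For the lowest value we also keep their scheme of averaging by geometric means and concluding by compactness. An integral like our integral over priorities appears in one of their three cases. We do not revisit their results on an unknown number of bidders or on simultaneously minimal distributions, and we recall only one of their examples.

\paragraph{Sums of Bernoulli variables.}
Comparing distributions by counting sign changes goes back at least to \citet{karlin1963}, and \citet{whitt1985} studies the case of a log-concave likelihood ratio. \citet{yu2010} records that Newton's inequalities make a Bernoulli sum log-concave relative to a binomial, and recovers an inequality of \citet{hoeffding1956} by matching the means. Our Lemma~\ref{lem:crossing} is this classical argument with a tail probability matched in place of the mean. Its case $k=n$ also follows from \citet{proschan1976}. Tang and Wang invoke Newton's inequalities too, but only for the ordinary log-concavity of a sum of $n-2$ of the variables.

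\paragraph{Bounding revenue one buyer at a time.}
In Section~\ref{sec:universal} we charge the seller a cost for the item and bound each buyer's contribution separately. This is a standard device, familiar from the prophet inequality \citep{samuelcahn1984} and the ex ante relaxation \citep{alaei2014}.

\section{Preliminaries}

There are $n$ bidders with nonnegative values drawn from $\bF=\F_1\times\cdots\times\F_n$, and $v_{(k)}$ is the $k$-th highest value. We identify a distribution with its distribution function. Let $\Pi_k(\G)$ be the set of product distributions under which $v_{(k)}\sim\G$. The map $y\mapsto\P[\Bin(n,y)\ge k]$ is an increasing homeomorphism of $[0,1]$. Hence exactly one distribution $\F$ satisfies $\F^n\in\Pi_k(\G)$, and we denote it by $\bar\F_k(\G)$.

Mechanisms may be randomized. They are dominant-strategy incentive compatible and ex-post individually rational, in expectation over their own randomness. Unless stated otherwise, a single item is for sale. A bidder's payment is smallest when she reports zero, and that payment is at most zero. Subtracting it from all her payments preserves both constraints and does not lower revenue. We thus assume that payments are nonnegative and vanish at value zero. Define
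\[
\OPT(\bF):=\sup_\M\Rev(\M,\bF),\qquad
\R_k(\G):=\sup_\M\inf_{\bF\in\Pi_k(\G)}\Rev(\M,\bF),
\]
where infinite values are allowed. A mechanism attaining $\R_k(\G)$ is \emph{robustly optimal}. Clearly,
\begin{equation}\label{eq:upper}
\R_k(\G)\le\OPT(\bF)\qquad\text{for every }\bF\in\Pi_k(\G).
\end{equation}

\subsection{Mechanisms}\label{sec:mechanisms}

\paragraph{Posted Pricing ($\pp$).}
The mechanism $\pp(p)$ collects $p\,\ind[v_{(1)}\ge p]$. A \emph{monopoly price} of $\F$ is a maximizer of $p\,(1-\F(p^-))$.

\begin{fact}[\citealp{myerson1981,riley1983}]\label{fact:single}
Consider one buyer with value $V\ge0$, and let $s\ge0$. Every mechanism with allocation rule $x$ and payment rule $t$ satisfies
\[
\E[t(V)-s\,x(V)]\le\sup_{p\ge s}\,(p-s)\,\P[V\ge p].
\]
\end{fact}

For $s=0$ this is the optimality of posted prices. The general case follows by applying it to the value $V-s$ conditional on $V\ge s$, since lower types have $t-sx\le0$.

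\paragraph{Second-Price Auction with a Reserve ($\spa$).}
The total payment in $\spa(p)$ is
\begin{equation}\label{eq:spa}
p\,\ind[v_{(1)}\ge p]+(v_{(2)}-p)^+.
\end{equation}
A distribution with monopoly price $p^*$ is \emph{regular above the reserve} if its revenue curve agrees with its concave envelope at the quantiles of all values $v\ge p^*$.

\paragraph{Myerson's Auction ($\myerson$).}
A \emph{score auction} is specified by a nondecreasing function $\varphi:[0,\infty)\to[-\infty,\infty]$. The item goes to a bidder with the highest nonnegative score $\varphi(v_i)$, if there is one. Each bidder independently draws a uniform \emph{priority} $U_i\in[0,1]$, and ties go to the smallest $U_i$; this is the same as using a uniformly random order. The winner pays the infimum of her winning bids, with the other bids and all priorities fixed.

The auction $\myerson(\F^n)$ is the score auction given by the ironed virtual value of $\F$. A bid outside the support takes the score of the nearest support point below it, or $-\infty$ if there is none.

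\begin{fact}[\citealp{myerson1981}; see also \citealp{monteiro2010}]\label{fact:myerson}
\leavevmode
\begin{itemize}
\item[(a)] If $\F$ has bounded support, then $\myerson(\F^n)$ earns $\OPT(\F^n)$ under $\F^n$. This revenue is the expected maximum of zero and the ironed virtual values.
\item[(b)] If $\F$ is regular above the reserve $p^*$, then $\spa(p^*)$ earns $\OPT(\F^n)$ under $\F^n$.
\end{itemize}
\end{fact}

\section[First Order Statistic: k=1]{First Order Statistic: $k=1$}\label{sec:first}

\begin{theorem}
For every $\G$, we have $\R_1(\G)=\sup_p p\,(1-\G(p^-))$. If $p^*$ is a monopoly price of $\G$, then $\pp(p^*)$ is robustly optimal.
\end{theorem}

\begin{proof}
The price $p$ earns $p\,(1-\G(p^-))$ throughout $\Pi_1(\G)$. For the upper bound, apply \eqref{eq:upper} to $\G\times\delta_0^{n-1}$ and use Fact~\ref{fact:single} with $s=0$.
\end{proof}

\section[Last Order Statistic: k=n]{Last Order Statistic: $k=n$}\label{sec:last}

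\begin{theorem}\label{thm:last}
Let $\F=\bar\F_n(\G)$. Every score auction $\M$ satisfies
\[
\min_{\bF\in\Pi_n(\G)}\Rev(\M,\bF)=\Rev(\M,\F^n).
\]
Moreover, $\R_n(\G)=\OPT(\F^n)$. In particular, $\myerson(\F^n)$ is robustly optimal if and only if it is optimal for $\F^n$.
\end{theorem}

Write $\GM(x_i)$ for the geometric mean of $x_1,\dots,x_n\ge0$. Applying the AM--GM inequality to the numbers $x_i/(x_i+y_i)$ and to the numbers $y_i/(x_i+y_i)$ gives the familiar bound
\begin{equation}\label{eq:gm}
\GM(x_i)+\GM(y_i)\le\GM(x_i+y_i),
\end{equation}
which is trivial when some $x_i+y_i$ is zero.

\subsection{A Comparison for Nested Events}

\begin{lemma}\label{lem:nested}
Let $(A_i,B_i)$, $i\in[n]$, be independent pairs of events with $B_i\subseteq A_i$, and let $W:=\bigcup_{i\ne j}(B_i\cap A_j)$. Put $a_i:=\P[A_i]$, $b_i:=\P[B_i]$, $a:=\GM(a_i)$ and $b:=\GM(b_i)$. Then
\[
\P[W]\ \ge\ w(a,b):=1-(1-b)^n-nb(1-a)^{n-1},
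\]
with equality when all the pairs $(a_i,b_i)$ coincide.
\end{lemma}

\begin{proof}
The event $W$ fails exactly when no $B_i$ occurs, or when some $B_i$ occurs and no other $A_j$ does. Thus
\[
\P[W]=1-\prod_i(1-b_i)-\sum_ib_i\prod_{j\ne i}(1-a_j),
\]
which gives the equality case and settles $n=1$. For $n\ge2$, isolating the first two indices gives
\[
\P[W]=C+(P-Q)(b_1+b_2)+T(a_1+a_2)+Q(a_1b_2+a_2b_1).
\]
Here $P:=\prod_{j\ge3}(1-b_j)$, $Q:=\prod_{j\ge3}(1-a_j)$, $T:=\sum_{i\ge3}b_i\prod_{j\ge3,\,j\ne i}(1-a_j)$, and $C:=1-P(1+b_1b_2)-T(1+a_1a_2)$. The coefficients $P-Q$, $T$ and $Q$ are nonnegative. Replacing both pairs by $(\sqrt{a_1a_2},\sqrt{b_1b_2})$ preserves $C$, so by AM--GM it does not increase $\P[W]$.

Consider the compact set of parameters $0\le b_i\le a_i\le1$ with geometric means $a,b$ for which $\P[W]$ is at most its given value. At a point of this set minimizing $\sum_i(a_i+b_i)$, all pairs coincide, since averaging two distinct pairs would stay in the set and lower the sum. At that point $\P[W]=w(a,b)$.
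\end{proof}

\subsection{Proof of Theorem~\ref{thm:last}}

\begin{proof}
Fix $\bF\in\Pi_n(\G)$ and a score auction with score $\varphi$. For $t\ge0$, let $E_t$ be the event that there is a winner and that she would lose by bidding $t$. Her payment is $\int_0^\infty\ind[E_t]\,dt$, so it suffices to show that $\P[E_t]$ is at least as large under $\bF$ as under $\F^n$.

Let $c:=\max\{\varphi(t),0\}$, $\alpha_i:=\P[\varphi(v_i)\ge c]$ and $\beta_i:=\P[\varphi(v_i)>c]$, and let $\alpha,\beta$ be the corresponding probabilities under $\F$. The lowest score $\varphi(v_{(n)})$ has the same distribution under $\bF$ and $\F^n$. Hence $\GM(\alpha_i)=\alpha$ and $\GM(\beta_i)=\beta$.

If $\varphi(t)<0$, then $E_t$ is the event of a sale. By \eqref{eq:gm}, its probability is $1-\prod_i(1-\alpha_i)\ge1-(1-\alpha)^n$, as required.

Suppose that $\varphi(t)=c\ge0$. For $u\in[0,1]$, let $W_u$ be the event of Lemma~\ref{lem:nested} for
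\[
B_i:=\{\varphi(v_i)>c\},\qquad A_i:=B_i\cup\{\varphi(v_i)=c,\ U_i<u\}.
\]
Thus $A_i$ says that bidder $i$ beats a bid of $t$ with priority $u$. We claim that
\begin{equation}\label{eq:priority}
\P[E_t]=\int_0^1\P[W_u]\,du.
\end{equation}
Indeed, condition on the values. If no score exceeds $c$, then both $E_t$ and $W_u$ fail, and if at least two do, then both occur. If only the score of bidder $i$ exceeds $c$, then $E_t=W_{U_i}$, and $W_u$ does not depend on $U_i$. This proves \eqref{eq:priority}.

Now $\P[A_i]=u\alpha_i+(1-u)\beta_i$, and by \eqref{eq:gm} these numbers have geometric mean at least $u\alpha+(1-u)\beta$. Since $w$ is nondecreasing in its first argument, Lemma~\ref{lem:nested} gives
\[
\P[W_u]\ \ge\ w\bigl(u\alpha+(1-u)\beta,\ \beta\bigr),
\]
with equality under $\F^n$. Integrating over $u$ proves the first assertion.

If $\myerson(\F^n)$ is optimal for $\F^n$, the rest follows at once from \eqref{eq:upper}. For arbitrary $\F$, let $\F_L$ be the distribution of $\min\{V,L\}$ with $V\sim\F$. The score of $\myerson(\F_L^n)$ is constant on $[L,\infty)$, so this auction earns $\OPT(\F_L^n)$ under $\F^n$. Hence $\R_n(\G)\ge\OPT(\F_L^n)$. Under $\F_L^n$, any mechanism earns at least what it collects under $\F^n$ on the event $\{v_{(1)}\le L\}$. Letting $L\to\infty$ gives $\R_n(\G)\ge\OPT(\F^n)$, and \eqref{eq:upper} gives equality.
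\end{proof}

\subsection{Discussion}\label{sec:last-discussion}

\paragraph{Heavy Tails.}
Theorem~4.1 of \citet{tangwang2026} treats the optimality of $\myerson(\F^n)$ for $\F^n$ as given. Some condition on the tail is implicit there. For $\F(v)=1-1/v$ on $[1,\infty)$ and $n\ge2$, all virtual values vanish. The score auction then earns $1$, while the second-price auction earns $n$. Theorem~\ref{thm:last} gives their conclusion in exactly the cases in which it holds.

\section[Second and Intermediate Order Statistics]{Second and Intermediate Order Statistics: $k\ge2$}\label{sec:intermediate}

The results of this section rest on the following comparison, which holds for every $k\in[n]$.

\begin{lemma}\label{lem:crossing}
Let $S$ be a sum of $n$ independent Bernoulli variables, let $Y\sim\Bin(n,y)$, and let $1\le i\le k\le n$. If $\P[S\ge k]\ge\P[Y\ge k]$, then $\P[S\ge i]\ge\P[Y\ge i]$.
\end{lemma}

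\begin{proof}
The cases $y\in\{0,1\}$ are trivial, so assume $0<y<1$ and set $r_j:=\P[S=j]/\P[Y=j]$. We first show that
\begin{equation}\label{eq:unimodal}
r_m\ge\min\{r_\ell,r_h\}\qquad\text{whenever }0\le\ell<m<h\le n.
\end{equation}
This follows from Newton's inequalities, whose classical proof we include \citep{hlp1952}. By continuity, we may assume that the Bernoulli parameters $x_1,\dots,x_n$ lie in $(0,1)$. Let $e_j:=\P[S=j]/\binom nj>0$. The form
\[
\prod_{j=1}^n\bigl((1-x_j)s+x_jt\bigr)=\sum_{j=0}^n\binom nje_j\,s^{n-j}t^j
\]
is a product of real linear factors, and by Rolle's theorem so are its partial derivatives. For $0<j<n$, differentiating $n-j-1$ times in $s$ and $j-1$ times in $t$ leaves $\frac{n!}2(e_{j-1}s^2+2e_jst+e_{j+1}t^2)$. Hence $e_j^2\ge e_{j-1}e_{j+1}$. The sequence $r_j=e_j\,y^{-j}(1-y)^{j-n}$ is therefore log-concave, which gives \eqref{eq:unimodal}.

If the lemma failed, we would have $i<k$ and
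\[
\P[S<i]>\P[Y<i],\qquad \P[i\le S<k]<\P[i\le Y<k],\qquad \P[S\ge k]\ge\P[Y\ge k].
\]
These three ranges would contain indices $\ell<m<h$ with $r_\ell>1$, $r_m<1$ and $r_h\ge1$, contrary to \eqref{eq:unimodal}.
\end{proof}

The event $\{v_{(i)}\ge t\}$ says that at least $i$ values reach $t$. We apply Lemma~\ref{lem:crossing} to the number of such values under $\bF$ and under $\bar\F_k(\G)^n$, for each $t$, and obtain the following.

\begin{lemma}\label{lem:order}
For every $\bF\in\Pi_k(\G)$ and $i\le k$, the distribution of $v_{(i)}$ under $\bF$ first-order stochastically dominates its distribution under $\bar\F_k(\G)^n$.
\end{lemma}

\subsection{The Worst Case for the Second-Price Auction}

\begin{theorem}\label{thm:spa}
Let $2\le k\le n$ and $\F=\bar\F_k(\G)$. For every $p\ge0$,
\[
\min_{\bF\in\Pi_k(\G)}\Rev(\spa(p),\bF)=\Rev(\spa(p),\F^n).
\]
If $\F$ is regular above the reserve $p^*$, then $\spa(p^*)$ is robustly optimal and $\R_k(\G)=\OPT(\F^n)$.
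\end{theorem}

\begin{proof}
The two terms of \eqref{eq:spa} are nondecreasing in $v_{(1)}$ and $v_{(2)}$, respectively. By Lemma~\ref{lem:order}, $\F^n$ minimizes the expectation of each. The second assertion follows from Fact~\ref{fact:myerson}(b) and \eqref{eq:upper}.
\end{proof}

\subsection{The Effect of Ironing}

Without regularity, the i.i.d.\ optimum can be out of reach. We recall the example of Tang and Wang. Suppose that $m$ independent bidders each have value $2$ with probability $x\le1/2$ and value $1$ otherwise. Their ironed virtual values are $2$ and $2-1/(1-x)\ge0$, so the optimal revenue is $2-(1-x)^{m-1}$.

Let $n=3$, let $\F$ be this distribution with $x=1/4$, and let $\G$ be the distribution of $v_{(2)}$ under $\F^3$. Then $\P[v_{(2)}=2]=10/64$. Two bidders with $x=\sqrt{10}/8$ and one bidder with value zero produce the same $\G$. By \eqref{eq:upper},
\[
\R_2(\G)\le1+\frac{\sqrt{10}}8<1+\frac7{16}=\OPT(\F^3).
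\]
Thus no mechanism, Myerson's included, guarantees the i.i.d.\ optimum throughout $\Pi_2(\G)$.

\subsection{A Guarantee without Regularity}\label{sec:universal}

Let $\F=\bar\F_2(\G)$. By Theorem~\ref{thm:spa}, the best worst-case revenue of second-price auctions is
\[
\mathcal S_2(\G):=\sup_{p\ge0}\inf_{\bF\in\Pi_2(\G)}\Rev(\spa(p),\bF)=\sup_{p\ge0}\Rev(\spa(p),\F^n).
\]

\begin{theorem}\label{thm:universal}
For every $n\ge2$ and every distribution $\G$ on $[0,\infty)$,
\[
\mathcal S_2(\G)\ \ge\ (2-\sqrt2)\,\R_2(\G).
\]
If $\R_2(\G)<\infty$, a suitable reserve thus secures this fraction up to any additive $\varepsilon>0$. If $\G$ has bounded support, the supremum is attained and one can take $\varepsilon=0$.
\end{theorem}

\begin{lemma}\label{lem:binomial}
Let $N\sim\Bin(n,y)$, $\beta:=\P[N\ge1]$ and $\gamma:=\P[N\ge2]$. Then $\gamma\le\beta^2/(2-\beta)$.
\end{lemma}

\begin{proof}
Let $\pi_j:=\P[N=j]$. For $j\ge1$ we have $2\binom n{j+1}\le n\binom nj$, and so $2\pi_0\pi_{j+1}\le\pi_1\pi_j$. Summing over $j\ge1$ gives $2(1-\beta)\gamma\le(\beta-\gamma)\beta$, which is the claim.
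\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We may assume that $Z:=\mathcal S_2(\G)$ is finite. Let $c:=Z/\sqrt2$ and $s:=Z-c$. Following Tang and Wang, put $\mathbb H:=1-\sqrt{1-\G}$. The minimum of two independent draws from $\mathbb H$ has distribution $\G$, so $\bF^\star:=\mathbb H\times\mathbb H\times\delta_0^{n-2}$ lies in $\Pi_2(\G)$. With $q(p):=1-\mathbb H(p^-)$, we claim that
\begin{equation}\label{eq:profit}
(p-s)\,q(p)\le c\qquad\text{for all }p\ge s.
\end{equation}
This is clear for $p\le Z$. For $p=Z+z$ with $z>0$, let $N$ count the values that are at least $p$ under $\F^n$. Then $\P[N\ge2]=q(p)^2$, and $\P[N\ge1]\le Z/p$ by \eqref{eq:spa}. Since $\beta^2/(2-\beta)$ is increasing on $[0,1]$, Lemma~\ref{lem:binomial} and $2\sqrt2\le3$ give
\[
q(p)^2\le\frac{Z^2}{p\,(2p-Z)}=\frac{Z^2}{Z^2+3Zz+2z^2}\le\frac{Z^2}{(Z+\sqrt2\,z)^2}=\frac{c^2}{(p-s)^2}.
\]
This proves \eqref{eq:profit}.

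Now run any mechanism on $\bF^\star$, and write $x_i$ and $t_i$ for its allocations and payments. Only bidders $1$ and $2$ pay. For each of them, conditioning on the other value and applying Fact~\ref{fact:single} and \eqref{eq:profit} gives $\E[t_i]\le s\,\E[x_i]+c$. Since $x_1+x_2\le1$,
\[
\R_2(\G)\le\OPT(\bF^\star)\le s+2c=\Bigl(1+\frac1{\sqrt2}\Bigr)Z=\frac Z{2-\sqrt2}.
\]
Finally, if $\G$ has bounded support, then so does $\F$. The expectation of \eqref{eq:spa} under $\F^n$ is then upper semicontinuous in $p$ and vanishes for large $p$, so its supremum is attained.
\end{proof}

\subsection{Top-\texorpdfstring{$k$}{k} Mechanisms and Applications}

The next definition and theorem also apply when several items are sold.

\begin{definition}
A \emph{top-$k$ mechanism} is one whose total payment equals $\sum_{j\le k}f_j(v_{(j)})$ for some nondecreasing functions $f_1,\dots,f_k:[0,\infty)\to\mathbb R$.
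\end{definition}

\begin{theorem}\label{thm:topk}
For every top-$k$ mechanism $\M$ and every $\ell$ with $k\le\ell\le n$,
\[
\min_{\bF\in\Pi_\ell(\G)}\Rev(\M,\bF)=\Rev\bigl(\M,\bar\F_\ell(\G)^n\bigr).
\]
\end{theorem}

\begin{proof}
Each $f_j$ is nondecreasing and bounded below. By Lemma~\ref{lem:order}, $\bar\F_\ell(\G)^n$ minimizes every $\E[f_j(v_{(j)})]$.
\end{proof}

\paragraph{Multi-Unit and Position Auctions.}
Consider the laddered auction of \citet{aggarwal2006} with reserve $p$ and $m<n$ slots, whose click-through rates are $\theta_1\ge\cdots\ge\theta_m\ge\theta_{m+1}=0$. As Tang and Wang observe, it collects
\[
\sum_{j=1}^m\Bigl(p\,\theta_j\,\ind[v_{(j)}\ge p]+j\,(\theta_j-\theta_{j+1})\,(v_{(j+1)}-p)^+\Bigr).
\]
The case $\theta_1=\cdots=\theta_m=1$ is the uniform-price auction of $m$ units. These are top-$(m+1)$ mechanisms, so Theorem~\ref{thm:topk} applies when the distribution of $v_{(m+1)}$ is known.

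\section{Conclusion and Open Questions}

The worst-case comparisons of Tang and Wang come from two elementary sources. Payments that separate across order statistics are handled by the unimodality of a likelihood ratio. For the lowest value, payments that depend on ties are handled by the AM--GM inequality once the winner's priority is fixed. Our proofs do not settle the following questions, which they raised.

\begin{itemize}
\item What is the robustly optimal mechanism for $1<k<n$ when $\bar\F_k(\G)$ is not regular above its reserve? The argument of Section~\ref{sec:last} does not extend directly, because it needs the observed distribution to determine the products $\prod_i\alpha_i$ and $\prod_i\beta_i$.
\item What is the best constant in Theorem~\ref{thm:universal}? Our proof, like the original, uses only the first term of \eqref{eq:spa} and a single consistent instance.
\end{itemize}

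\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(2006)]{aggarwal2006}
G.~Aggarwal, A.~Goel, and R.~Motwani.
Truthful auctions for pricing search keywords.
In \emph{Proceedings of the 7th ACM Conference on Electronic Commerce}, pages 1--7, 2006.

\bibitem[Alaei(2014)]{alaei2014}
S.~Alaei.
Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers.
\emph{SIAM Journal on Computing}, 43(2):930--972, 2014.

\bibitem[Hardy et~al.(1952)]{hlp1952}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem[Hoeffding(1956)]{hoeffding1956}
W.~Hoeffding.
On the distribution of the number of successes in independent trials.
\emph{Annals of Mathematical Statistics}, 27:713--721, 1956.

\bibitem[Karlin and Novikoff(1963)]{karlin1963}
S.~Karlin and A.~Novikoff.
Generalized convex inequalities.
\emph{Pacific Journal of Mathematics}, 13:1251--1279, 1963.

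\bibitem[Monteiro and Svaiter(2010)]{monteiro2010}
P.~K. Monteiro and B.~F. Svaiter.
Optimal auction with a general distribution: Virtual valuation without densities.
\emph{Journal of Mathematical Economics}, 46(1):21--31, 2010.

\bibitem[Myerson(1981)]{myerson1981}
R.~B. Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Proschan and Sethuraman(1976)]{proschan1976}
F.~Proschan and J.~Sethuraman.
Stochastic comparisons of order statistics from heterogeneous populations, with applications in reliability.
\emph{Journal of Multivariate Analysis}, 6(4):608--616, 1976.

\bibitem[Riley and Zeckhauser(1983)]{riley1983}
J.~Riley and R.~Zeckhauser.
Optimal selling strategies: When to haggle, when to hold firm.
\emph{Quarterly Journal of Economics}, 98(2):267--289, 1983.

\bibitem[Samuel-Cahn(1984)]{samuelcahn1984}
E.~Samuel-Cahn.
Comparison of threshold stop rules and maximum for independent nonnegative random variables.
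\emph{Annals of Probability}, 12(4):1213--1216, 1984.

\bibitem[Tang and Wang(2026)]{tangwang2026}
Z.~G. Tang and S.~Wang.
Robust mechanism design with anonymous information.
arXiv:2602.20429, 2026.

\bibitem[Whitt(1985)]{whitt1985}
W.~Whitt.
Uniform conditional variability ordering of probability distributions.
\emph{Journal of Applied Probability}, 22:619--633, 1985.

\bibitem[Yu(2010)]{yu2010}
Y.~Yu.
Relative log-concavity and a pair of triangle inequalities.
\emph{Bernoulli}, 16(2):459--470, 2010.

\end{thebibliography}

\end{document}
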